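\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{On threshold estimation in nonlinear TAR processes:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chigansky and Kutoyants showed that the error of the Bayes estimator of the
threshold in a nonlinear autoregression, multiplied by the sample size,
converges in distribution and with all moments to a functional of a compound
Poisson process. We give a short self-contained proof. Mixing is used once, in
a linear recursion that yields both the Poisson limit and the tail estimate.
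The proof needs no blocking, no moment inequalities for dependent sums and no
general limit theorem for Bayes estimators. It also shows that one of the
original assumptions can be dropped.
\end{abstract}

\section{Introduction}

A threshold autoregressive (TAR) process changes its dynamics when its state
crosses a level $\theta$. The basic example is
$$
X_{j+1}=\rho_1X_j\one_{\{X_j<\theta\}}+\rho_2X_j\one_{\{X_j\ge\theta\}}+\eps_{j+1}
$$
with Gaussian noise, and the task is to recover $\theta$ from
$X^n=(X_0,\dots,X_n)$. If the series is ergodic and the regression function
jumps at the threshold, this can be done unusually fast. K.~S.~Chan \cite{Ch93}
showed that the least squares estimator has an error of order $1/n$, whose limit
law is governed by a compound Poisson process. A survey of the area is given in
\cite{Tong11}.

For the Bayes estimator, the linear Gaussian case was settled by N.~H.~Chan and
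Kutoyants \cite{ChK12}. Chigansky and Kutoyants \cite{CK} extended the result to
the model
\begin{equation}\label{model}
X_{j+1}=a(X_j,\theta)+\eps_{j+1},\qquad
a(x,\theta):=h(x)\one_{\{x<\theta\}}+g(x)\one_{\{x\ge\theta\}},
\end{equation}
and their theorem is the subject of this note. The functions $h$ and $g$ are
known, and $X_0$ has a density $f_0$ and is independent of $(\eps_j)$. We write
$\F_j:=\sigma(X_0,\eps_1,\dots,\eps_j)$ for the past of the series and work
under the first four conditions of \cite{CK}.

\begin{enumerate}
\renewcommand{\theenumi}{({\bf a\arabic{enumi}})}
\renewcommand{\labelenumi}{\theenumi}
\item\label{a1} The prior density $p$ is continuous and positive on a bounded
interval $\Theta=(\alpha,\beta)$.
\item\label{a2} Both $h$ and $g$ are continuous, and $\delta:=g-h$ satisfies
$\inf_\Theta|\delta|>0$.
\item\label{a3} The innovations $\eps_j$ are i.i.d., and their density $f$ is
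known, continuous, bounded and positive on $\RR$.
\item\label{a4} The series \eqref{model} has a unique invariant density
$\varphi(\cdot,\theta)$, which is positive and bounded. There are $C>0$ and
$r\in(0,1)$ such that, for all measurable $\psi$ with $|\psi|\le1$,
$$
\Ex_\theta\Big|\Ex_\theta\big(\psi(X_j)\,|\,\F_i\big)-\int\psi(x)\varphi(x,\theta)\dd x\Big|
\le Cr^{j-i},\qquad j>i.
$$
\end{enumerate}

Under quadratic loss the Bayes estimator is the posterior mean
$$
\tilde\theta_n=\frac{\int_\Theta\theta\,p(\theta)L(\theta,X^n)\dd\theta}
{\int_\Theta p(\theta)L(\theta,X^n)\dd\theta},\qquad
L(\theta,X^n)=f_0(X_0)\prod_{j=0}^{n-1}f\big(X_{j+1}-a(X_j,\theta)\big).
$$

Let $\theta_0\in\Theta$ be the true value, and abbreviate $a(x):=a(x,\theta_0)$
and $\varphi(x):=\varphi(x,\theta_0)$. By \ref{a3}, the right hand side of the
invariance equation
\begin{equation}\label{inv}
\varphi(x)=\int f\big(x-a(z)\big)\varphi(z)\dd z
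\end{equation}
is continuous and positive, and we always use this version of $\varphi$. Take
Poisson processes $N_\pm$ of intensity $\lambda:=\varphi(\theta_0)$ and random
variables $\eps_l^\pm$ with density $f$, all independent, and put
\begin{equation}\label{Z}
\ln Z(\pm u):=\sum_{l=1}^{N_\pm(u)}
\ln\frac{f\big(\eps_l^\pm\pm\delta(\theta_0)\big)}{f(\eps_l^\pm)}\quad(u\ge0),
\qquad
\tilde u:=\frac{\int uZ(u)\dd u}{\int Z(u)\dd u}.
\end{equation}
A probability density cannot be periodic, so by Jensen's inequality the summands
in \eqref{Z} have means in $[-\infty,0)$. By the law of large numbers $Z$ decays
exponentially at $\pm\infty$ almost surely, and both integrals converge.

The number $\Ex_{\theta_0}\tilde u^2$ is the local asymptotic minimax bound for
the normalized quadratic risk, see \cite{ChK10}. This explains the interest of
the following result.

\begin{theorem}[Chigansky and Kutoyants \cite{CK}]\label{T}
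Assume \ref{a1}--\ref{a4}. Then $\tilde\theta_n$ is consistent,
$$
n(\tilde\theta_n-\theta_0)\Longrightarrow\tilde u,
$$
and for every $q>0$
$$
\lim_{n\to\infty}n^q\,\Ex_{\theta_0}|\tilde\theta_n-\theta_0|^q
=\Ex_{\theta_0}|\tilde u|^q<\infty.
$$
\end{theorem}

\begin{remark}
The statement in \cite{CK} has a fifth condition, the boundedness of
$\int|\ln(f(y+z)/f(y))|f(y)\dd y$ for $z$ in the range of $\delta$ on $\Theta$.
We do not need it, and we do not assume that $(X_j)$ is stationary. The proof
also gives constants $C,c>0$ such that
\begin{equation}\label{tail}
\Pb_{\theta_0}\big(n|\tilde\theta_n-\theta_0|>x\big)\le Ce^{-c\sqrt x},
\qquad x>0,\ n\ge1.
\end{equation}
\end{remark}

\section{The Proof}

We omit the index $\theta_0$ from $\Pb$ and $\Ex$. The letters $C$ and $c$ stand
for positive constants, not always the same, that depend only on the model, the
prior and $\theta_0$. Set
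$$
U_j:=n(X_j-\theta_0),\qquad \eta_j:=\ell(X_j,\eps_{j+1}),\qquad
\ell(x,y):=\ln\frac{f\big(y\pm\delta(x)\big)}{f(y)},
$$
with the plus sign for $x\ge\theta_0$ and the minus sign for $x<\theta_0$. Let
$I_u:=[0,u)$ for $u\ge0$ and $I_u:=[u,0)$ for $u<0$. Moving the threshold from
$\theta_0$ to $\theta_0+u/n$ affects only the factors of the likelihood with
$U_j\in I_u$, so
\begin{equation}\label{Zn}
Z_n(u):=\frac{L(\theta_0+u/n,X^n)}{L(\theta_0,X^n)}
=\exp\Big(\sum_{j=0}^{n-1}\eta_j\one_{\{U_j\in I_u\}}\Big),\qquad u\in\RR.
\end{equation}
Extend $p$ by zero outside $\Theta$, let $w_n(u):=p(\theta_0+u/n)/p(\theta_0)$,
and define
$$
A_n:=\int u\,w_nZ_n\dd u,\qquad D_n:=\int w_nZ_n\dd u,\qquad
T_n(R):=\int_{|u|>R}|u|\,w_nZ_n\dd u .
$$
Then $n(\tilde\theta_n-\theta_0)=A_n/D_n$. As is customary for Bayes estimators
(see \cite[Chapter I]{IH}), we treat bounded $u$, the denominator and the tails
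separately. We shall show that for all integers $R\ge1$ and all $t>0$
\begin{align}
\int_{-R}^R(u,1)\,w_n(u)Z_n(u)\dd u&\Longrightarrow\int_{-R}^R(u,1)\,Z(u)\dd u
\quad\text{in }\RR^2,\label{local}\\
\sup_n\Pb(D_n<t)&\le Ct,\label{denom}\\
\sup_n\Ex\,T_n(R)^{1/6}&\le Ce^{-c\sqrt R}.\label{ld}
\end{align}

These three facts imply the theorem. Restricting the integrals $A_n$ and $D_n$ to
$[-R,R]$ changes each by at most $T_n(R)$. By \eqref{ld}, this error tends to zero
in probability as $R\to\infty$, uniformly in $n$. Hence \eqref{local} gives
$(A_n,D_n)\Rightarrow(\int uZ\dd u,\int Z\dd u)$, and so
$A_n/D_n\Rightarrow\tilde u$. Consistency follows. Further,
$|A_n|\le RD_n+T_n(R)$, and therefore
$$
\Pb\big(|A_n/D_n|>R+1\big)\le\Pb(D_n<t)+\Pb\big(T_n(R)>t\big)
\le Ct+Ct^{-1/6}e^{-c\sqrt R}.
$$
The choice $t=e^{-c\sqrt R}$ proves \eqref{tail}. Thus every positive power of
$|A_n/D_n|$ is uniformly integrable, and the moments converge.

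\begin{remark}
Two immediate consequences of the assumptions will be used repeatedly. Let
$K:=\sup f$. For an interval $B$ of length $|B|$,
\begin{equation}\label{step}
\Pb(X_j\in B\,|\,\F_{j-1})\le K|B|,\qquad j\ge1.
\end{equation}
Also, there is $\kappa>0$ such that for all $n$
\begin{equation}\label{w}
1/2\le w_n(u)\le2,\qquad |u|\le\kappa n.
\end{equation}
\end{remark}

\subsection{A product estimate}\label{s:prod}

Both \eqref{local} and \eqref{ld} come from the following inequality. Let $B$ be a
bounded interval, let $G$ be a measurable function with
$0\le G(x,y)\le\one_B(x)$, and put $\mu:=\iint G(x,y)\varphi(x)f(y)\dd x\dd y$.
Then for all integers $m,b\ge0$ and $d\ge1$, with $1/0:=\infty$,
\begin{equation}\label{prod}
\Big|\Ex\prod_{i=1}^m\big(1-G(X_{id},\eps_{id+1})\big)-(1-\mu)^m\Big|
\le C|B|\Big(b+\big(r^{b+d}+b|B|\big)\min(m,1/\mu)\Big).
\end{equation}
Its proof borrows two devices. Conditioning one step back, to gain the factor
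$|B|$ in the mixing bound, is done in \cite{ChK12} and \cite{CKl}. Deleting the
near neighbours of a term is familiar from the Chen--Stein method \cite{Chen75}
and is also used in \cite{CKl}.

Write $G_i:=G(X_{id},\eps_{id+1})$, $W_0:=1$ and $W_i:=W_{i-1}(1-G_i)$. Then
$$
\Ex W_i=(1-\mu)\Ex W_{i-1}-e_i,\qquad e_i:=\Ex W_{i-1}(G_i-\mu),
$$
so the left hand side of \eqref{prod} is at most $\sum_{i=1}^m(1-\mu)^{m-i}|e_i|$.
Since $\sum_{i=1}^m(1-\mu)^{m-i}\le\min(m,1/\mu)$, it suffices to check that
\begin{equation}\label{ei}
|e_i|\le K|B|\quad(i\le b),\qquad
|e_i|\le C|B|\big(r^{b+d}+b|B|\big)\quad(i>b).
\end{equation}
We have $\Ex(G_i\,|\,\F_{id-1})=\psi(X_{id-1})$, where
$$
\psi(z):=\iint G(x,y)f\big(x-a(z)\big)f(y)\dd x\dd y\in\big[0,K|B|\big],
$$
and $\int\psi\varphi=\mu$ by \eqref{inv}. In particular $\Ex G_i$ and $\mu$ are at
most $K|B|$. Hence $|\Ex V(G_i-\mu)|\le K|B|$ for any random variable
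$V\in[0,1]$, which gives the first bound in \eqref{ei}.

For $i>b$ take $V:=W_{i-b-1}$. It is $\F_{id-1-s}$-measurable, where
$s:=(b+1)d-2\ge b+d-2$. Therefore
$$
|\Ex V(G_i-\mu)|\le C|B|r^{s}\le C|B|r^{b+d}.
$$
For $s\ge1$ this follows from \ref{a4} applied to $\psi/(K|B|)$, and for $s\le0$
from the preceding bound. It remains to replace $V$ by $W_{i-1}$. Since
$$
0\le V-W_{i-1}\le\sum_{l=i-b}^{i-1}\one_B(X_{ld}),\qquad 0\le G_i\le\one_B(X_{id}),
$$
\eqref{step} shows that $\Ex(V-W_{i-1})G_i$ and $\mu\Ex(V-W_{i-1})$ both lie in
$[0,bK^2|B|^2]$. This proves \eqref{ei}, and with it \eqref{prod}.

\subsection{Convergence on bounded intervals}

We derive \eqref{local} from the convergence of the points $(U_j,\eta_j)$. This is
an established route in nonregular problems, see e.g.\ \cite{CH04} and
\cite{CMT26}. We use the continuity theorem for Laplace functionals: finite point
processes $\Pi_n$ on a Polish space converge in distribution to a finite point
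process $\Pi$, for the topology of weak convergence, if
$\Ex e^{-\int F\dd\Pi_n}\to\Ex e^{-\int F\dd\Pi}$ for all bounded continuous
$F\ge0$ (\cite[Theorem 4.11]{Kal}, with a bounded metric).

Let $\Pi_n$ consist of the points $(U_j,\eta_j)$, $0\le j<n$, that lie in
$[-R,R]\times\RR$. Let $\Pi$ be the Poisson process formed by the points of $N_+$
and the reflected points of $N_-$ in $[-R,R]$, each marked by its summand in
\eqref{Z}. Given $F$, apply \eqref{prod} with
$$
B=[\theta_0-R/n,\theta_0+R/n],\qquad
G(x,y)=1-e^{-F(n(x-\theta_0),\,\ell(x,y))}\quad(x\in B),
$$
and $d=1$, $m=n-1$, $b=\lfloor\sqrt n\rfloor$. The right hand side of \eqref{prod}
is then $O(n^{-1/2})$. The point with $j=0$ is negligible because
$\Pb(X_0\in B)\to0$. Thus $\Ex e^{-\int F\dd\Pi_n}=(1-\mu)^{n-1}+o(1)$. The
substitution $x=\theta_0+v/n$ and dominated convergence give
$$
n\mu\to\Lambda:=\lambda\int_{-R}^R\int
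\bigg(1-\exp\Big\{-F\Big(v,\ln\frac{f(y+{\rm sgn}(v)\delta(\theta_0))}{f(y)}\Big)\Big\}\bigg)
f(y)\dd y\dd v .
$$
As $e^{-\Lambda}=\Ex e^{-\int F\dd\Pi}$, we conclude that $\Pi_n\Rightarrow\Pi$.

For almost all $u\in[-R,R]$, the values $Z_n(u)$ and $Z(u)$ are obtained from
$\Pi_n$ and $\Pi$ by the same formula,
$\pi\mapsto\exp\sum_{(v,z)\in\pi}z\one_{\{v\in I_u\}}$. If finite configurations
converge weakly, they eventually have the same number of points, and these can be
labelled so as to converge. If the limit has no point with $v=0$, the
corresponding step functions converge boundedly at all but finitely many $u$, so
their integrals against $(u,1)$ converge. Almost surely $\Pi$ has no such point.
The continuous mapping theorem now gives \eqref{local} without the factor $w_n$.
This factor does not affect the limit, since $w_n\to1$ uniformly on $[-R,R]$.

\subsection{Lower bound for the denominator}

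Let $0<t\le\kappa$. By \eqref{step}, with probability at least $1-2Kt$ none of
$U_1,\dots,U_{n-1}$ lies in $[-t,t]$. In that case, wherever $U_0$ is, $Z_n$ equals
$1$ on $[-t,0]$ or on $[0,t]$, and $D_n\ge t/2$ by \eqref{w}. So
$\Pb(D_n<t/2)\le2Kt$ for $t\le\kappa$, which is \eqref{denom} with
$C=\max(4K,2/\kappa)$.

\subsection{Large deviations estimate}\label{s:ld}

We prove \eqref{ld} for the part of $T_n(R)$ with $u>R$. For $u<-R$ the argument is
the same, with $[-k,0)$ and $[-k-1,-k)$ in place of $[0,k)$ and $[k,k+1)$. For an
integer $k\ge1$ with $\theta_0+k/n<\beta$, let $M_k:=\sup_{k\le u\le k+1}Z_n(u)$.
We claim that
\begin{equation}\label{M}
\Ex M_k^{1/6}\le Ce^{-c\sqrt k}.
\end{equation}
As in \cite[Section 2.3]{CK}, we compensate the factors of $Z_n^{1/2}$ by Hellinger
integrals. We do so for an upper envelope of $Z_n^{1/2}$, in the spirit of
bracketing arguments such as \cite{WS95}.

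The function $H(z):=\int\sqrt{f(y+z)f(y)}\dd y$ is even and positive, and it is
continuous because translation is continuous in $L^2$. Since $f$ is not periodic,
the Cauchy--Schwarz inequality gives $H(z)<1=H(0)$ for $z\ne0$. By \ref{a2},
$|\delta|$ is bounded and bounded away from zero on $\Theta$, so
$\gamma:=\sup_{x\in\Theta}H(\delta(x))<1$.

Let $\nu$ and $\nu'$ count the indices $0\le j<n$ with $U_j\in[0,k)$ and with
$U_j\in[k,k+1)$, respectively. By \eqref{Zn},
$$
Y:=M_k^{1/2}\gamma^{-\nu}2^{-\nu'}\le
\prod_{j:\,U_j\in[0,k)}\frac{e^{\eta_j/2}}{\gamma}
\prod_{j:\,U_j\in[k,k+1)}\frac{1+e^{\eta_j/2}}{2}.
$$
Read the right hand side as a product over all $j=0,\dots,n-1$, the missing factors
being $1$. The $j$-th factor is $\F_{j+1}$-measurable, and its conditional mean
given $\F_j$ is at most $1$, because
$\Ex(e^{\eta_j/2}\,|\,\F_j)=H(\delta(X_j))$. Hence $\Ex Y\le1$, and H\"older's
inequality gives
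$$
\Ex M_k^{1/6}=\Ex\big(Y\gamma^{\nu}2^{\nu'}\big)^{1/3}
\le\big(\Ex\gamma^{\nu}\big)^{1/3}\big(\Ex2^{\nu'}\big)^{1/3}.
$$
By \eqref{step}, $\Ex2^{\nu'}\le2(1+K/n)^{n-1}\le2e^K$. To bound $\Ex\gamma^\nu$,
count only the indices that are positive multiples of $d:=\lceil\sqrt k\,\rceil$.
That is, apply \eqref{prod} with
$$
B=[\theta_0,\theta_0+k/n),\quad G(x,y)=(1-\gamma)\one_B(x),\quad b=0,\quad
m=\Big\lfloor\frac{n-1}d\Big\rfloor\ge\frac nd-1.
$$
Here $\mu\ge c|B|=ck/n$, since $\varphi$ is bounded away from zero on $\Theta$.
Consequently
$$
\Ex\gamma^\nu\le(1-\mu)^m+C|B|r^d/\mu\le e^{1-ck/d}+Cr^d\le Ce^{-c\sqrt k},
$$
and \eqref{M} follows.

Finally, $\int_k^{k+1}w_n\dd u\le Ck$. If $k+1\le\kappa n$, this holds by
\eqref{w}. Otherwise it holds because
$\int w_n\dd u=n/p(\theta_0)<(k+1)/(\kappa p(\theta_0))$. We now sum over the
$k\ge R$ with $\theta_0+k/n<\beta$ and use the subadditivity of $x\mapsto x^{1/6}$:
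$$
\Ex\Big(\int_R^\infty u\,w_nZ_n\dd u\Big)^{1/6}
\le\sum_k\Ex\big(Ck^2M_k\big)^{1/6}
\le C\sum_{k\ge R}k^{1/3}e^{-c\sqrt k}\le Ce^{-c\sqrt R}.
$$
This proves \eqref{ld} and completes the proof of Theorem \ref{T}.\qed

\section{Discussion}

The proof in \cite{CK} verifies the three hypotheses of Theorem I.10.2 of
Ibragimov and Has'minskii \cite{IH}, and leaves the passage from likelihoods to
estimators to that theorem.

The first hypothesis is the convergence of the finite dimensional distributions of
$Z_n$, which is obtained in \cite{CK} by blocking. Chigansky and Klebaner
\cite{CKl} gave an alternative for this step, based on a differential equation for
the characteristic function, under additional assumptions that include a Lipschitz
innovation density. The second hypothesis is a bound on the increments of
$Z_n^{1/2}$, derived in \cite{CK} from the fifth condition. The third is the decay
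of $\Ex Z_n^{1/2}(u)$. For it \cite{CK} refers to Lemma 2.2 of \cite{ChK12}, where
two ranges of $u$ are treated separately, by the Dedecker--Doukhan inequality and
by Rosenthal's inequality for mixing sequences.

In the present proof the single estimate \eqref{prod} replaces the blocking and
both moment inequalities. With $d=1$ it gives the Poisson limit, and with $b=0$ it
gives the tail bound over the whole range of $u$. The envelope of Section
\ref{s:ld} controls the supremum of $Z_n$ directly, so no increment bound is
needed, and the passage to the estimator takes a few lines. We never need
$\eta_j$ to be integrable, which is why the fifth condition disappears. The prior
density was used only through its continuity and positivity at $\theta_0$, so
\ref{a1} can be weakened accordingly.

\begin{thebibliography}{99}

\bibitem{Ch93} K. S. Chan, Consistency and limiting distribution of the least
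squares estimator of a threshold autoregressive model, \emph{Ann. Statist.}
\textbf{21} (1993), 520--533.

\bibitem{ChK10} N. H. Chan and Yu. A. Kutoyants, Recent developments of threshold
estimation for nonlinear time series, \emph{J. Japan Statist. Soc.} \textbf{40}
(2010), 277--303.

\bibitem{ChK12} N. H. Chan and Yu. A. Kutoyants, On parameter estimation of
threshold autoregressive models, \emph{Stat. Inference Stoch. Process.}
\textbf{15} (2012), 81--104; arXiv:1003.3800.

\bibitem{Chen75} L. H. Y. Chen, Poisson approximation for dependent trials,
\emph{Ann. Probab.} \textbf{3} (1975), 534--545.

\bibitem{CH04} V. Chernozhukov and H. Hong, Likelihood estimation and inference in
a class of nonregular econometric models, \emph{Econometrica} \textbf{72} (2004),
1445--1480.

\bibitem{CKl} P. Chigansky and F. C. Klebaner, Compound Poisson approximation for
triangular arrays with application to threshold estimation, arXiv:1110.5381.

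\bibitem{CK} P. Chigansky and Yu. A. Kutoyants, On nonlinear TAR processes and
threshold estimation, \emph{Math. Methods Statist.} \textbf{21} (2012), 142--152;
arXiv:1110.0932.

\bibitem{CMT26} D. Christopoulos, P. McAdam and E. Tzavalis, Pointwise
regime-specific copula controls, threshold bias, and fixed-threshold-effect
asymptotics, arXiv:2612.19400.

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation:
Asymptotic Theory}, Springer, New York, 1981.

\bibitem{Kal} O. Kallenberg, \emph{Random Measures, Theory and Applications},
Springer, Cham, 2017.

\bibitem{Tong11} H. Tong, Threshold models in time series analysis---30 years on,
\emph{Stat. Interface} \textbf{4} (2011), 107--118.

\bibitem{WS95} W. H. Wong and X. Shen, Probability inequalities for likelihood
ratios and convergence rates of sieve MLEs, \emph{Ann. Statist.} \textbf{23}
(1995), 339--362.

\end{thebibliography}

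\end{document}
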